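# The Complexity of Robin Hood Reachability Bidding Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bidding game, two players with budgets hold an auction at each step for the right to move a token on a graph. In the Robin Hood variant, the richer player hands the poorer a fraction $\lambda\in[0,\frac12)$ of the gap between their budgets before every auction. Almagor, Avni and Dafni proved that reachability games of this kind have a threshold function, which is the solution of a mixed-integer linear program.

We determine the complexity of this threshold for every rational $\lambda>0$. For each fixed rational $0<\lambda<\frac14$, deciding whether the threshold is at least a given bound is NP-complete. It is even NP-hard to tell a threshold of $0$ from a threshold of $1$ on graphs of out-degree 3. Both limits are sharp: thresholds can be computed in linear time when $\lambda\ge\frac14$, and in polynomial time for every rational $\lambda$ when the out-degree is at most 2. We also show that the threshold is a piecewise rational function of $\lambda$, that it can have exponentially many discontinuities, and that deciding whether some $\lambda$ in a given interval brings it below a given bound is $\Sigma_2^p$-complete.

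**Keywords:** Bidding Games, Reachability Games, Wealth Regulation, Computational Complexity

## 1 Introduction

In a *reachability game*, a token travels along the edges of a graph. Player 1 (she) wants it to arrive at a target vertex, and Player 2 (he) wants to keep it away. In a *Richman bidding game* [11, 4], the players share a total budget of $1$ and each move is auctioned, with the higher bidder paying the bid to the opponent and moving the token.

Almagor, Avni and Dafni [1] added a regulator to this model. In their *Robin Hood games*, a fraction $\lambda$ of the gap between the budgets passes from the richer player to the poorer before each auction. Their main theorem gives every vertex $v$ a *threshold* $\mathsf{Th}(v)$: Player 1 wins with any larger budget and loses with any smaller one.

**Example 1.1.** The following game is analyzed in [1]. The vertex $v_{\rm left}$ has edges to $v_{\rm right}$ and to a losing sink, and $v_{\rm right}$ has edges to $v_{\rm left}$ and to the target. For $\lambda<\frac14$, the threshold of $v_{\rm left}$ is $\frac{2-2\lambda}{3-4\lambda}$, which stays below $\frac34$. At $\lambda=\frac14$ it jumps to $1$, where it remains. We will see that $\frac14$ is a critical value for the whole model.

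The existence proof in [1] obtains the threshold as a limit. The same paper expresses it by a mixed-integer linear program, which places the decision problem in NP, and suggests without proof that a polynomial algorithm is unlikely. Robin Hood games are also the special case of *bidding games with charging* [3] in which all charges equal $\lambda/(1-2\lambda)$. The same upper bound is proved in [3] for that model, but the lower bounds there concern Rabin and Streett objectives only. For $\lambda=0$, the problem reduces to stochastic games and lies in $\mathrm{NP}\cap\mathrm{coNP}$ [4], even with turn-based vertices added [2]. A recent preprint solves turn-based stochastic games in quasipolynomial time [12].

We sharpen the result of [1] to a complexity classification for all rational $\lambda>0$ (Section 4).

- For $\lambda\ge\frac14$, thresholds lie in $\{0,\frac12,1\}$, do not depend on $\lambda$, and are computable in linear time.
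- For every rational $\lambda$, thresholds are computable in polynomial time on graphs of out-degree at most 2. If we also allow $k$ vertices of out-degree 3, the running time is $3^k$ times a polynomial.
- For every fixed rational $0<\lambda<\frac14$, the problem is NP-complete. Distinguishing threshold $0$ from threshold $1$ is NP-hard, even if the out-degree is at most 3 and one vertex lies on all cycles. Under the Exponential Time Hypothesis (ETH), $3^k$ cannot be replaced by $2^{o(k)}$.

In particular, the coNP upper bound of [3] for Richman reachability games with charging, stated there for the question $\mathsf{Th}(v)\le\frac12$, is tight.

We then let $\lambda$ vary (Section 5). In [1], the dependence on $\lambda$ is worked out for Example 1.1, which exhibits one discontinuity. We show that in every game the threshold is piecewise rational in $\lambda$, and that for out-degree 3 the worst-case number of pieces is $2^{\Theta(|V|)}$. Deciding whether a regulator can choose $\lambda$ from a given interval so as to bring the threshold below a given bound is $\Sigma_2^p$-complete.

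Several of our ingredients have precedents. Arranging truth assignments along a line, so that a monotone map stops only at a satisfying one, is the idea behind the hardness results of [7, 8] for Tarski fixed points. There the map can perform arbitrary Boolean computation. Systems of linear equations with min and max are NP-complete when the coefficients can be chosen freely [5]. In a Robin Hood game, by contrast, every vertex applies one and the same monotone operation, and our task is to build the map from that operation alone. We use repeated folding of an interval, as in [17], and greedy expansions in a non-integer base [14]. On the algorithmic side, fixing one player's choices and applying linear programming is familiar from [6, 9]. The equations for out-degree 2 form a box-constrained complementarity problem with a Z-matrix, a class for which Pang [13] gave a direct method. Our algorithm also accommodates arbitrarily many choices for Player 1.

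## 2 Preliminaries

A *game* consists of a finite directed graph $G=(V,E)$, a set $T$ of target sinks, and a factor $\lambda\in[0,\frac12)$. We write $\Gamma(v)$ for the set of out-neighbors of $v$.

Suppose that the token is on a non-sink $v$ and the budgets of Players 1 and 2 are $x$ and $1-x$. First, $x$ is replaced by $(1-2\lambda)x+\lambda$. The players then bid simultaneously within their budgets. The higher bidder, or Player 1 in case of a tie, pays the bid to the opponent and moves the token to a vertex of $\Gamma(v)$. Player 1 wins exactly when the token reaches $T$.

A function $\mathsf{Th}\colon V\to[0,1]$ is a *threshold function* if, from every $v$, Player 1 has a winning strategy when $x>\mathsf{Th}(v)$ and Player 2 has one when $x<\mathsf{Th}(v)$. We write $\mathsf{Th}_\lambda$ when the factor varies. The only fact about strategies that we need is the following.

**Theorem 2.1** ([1, Sections 4.3 and 4.4])**.** *Every game has a threshold function. It is the pointwise greatest $f\colon V\to[0,1]$ with the* average property*: $f=0$ on $T$, $f=1$ on the other sinks, and at every non-sink $v$,*
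$$f(v)=\max\left(0,\ \min\left(1,\ \frac{\frac12\left(\max_{\Gamma(v)}f+\min_{\Gamma(v)}f\right)-\lambda}{1-2\lambda}\right)\right).$$

It is convenient to center the budgets. Put
$$t=\frac1{2-4\lambda},\qquad [z]=\max(-1,\min(1,z)).$$
The range $0<\lambda<\frac14$ corresponds to $\frac12<t<1$. Define $F_t\colon[-1,1]^V\to[-1,1]^V$ by letting $F_t(y)$ be $-1$ on $T$, $1$ on the other sinks, and
$$F_t(y)(v)=\Big[\,t\big(\max_{\Gamma(v)}y+\min_{\Gamma(v)}y\big)\Big]\tag{1}$$
elsewhere. Under the substitution $y=2f-1$, the average property becomes $y=F_t(y)$. Thus $y^*=2\mathsf{Th}-1$ is the greatest fixed point of $F_t$.

We use two standard facts about a monotone map $H$ from a compact box to itself. First, if $y\le H(y)$, then $y$ lies below the greatest fixed point of $H$. Second, if $H$ is continuous, its iterates from the top of the box decrease to that fixed point.

The problem THRESHOLD asks, given a game with rational $\lambda$, a vertex $v$ and a rational $c$, whether $\mathsf{Th}(v)\ge c$. Numbers are written in binary.

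## 3 A Guiding Example

This section presents a monotone map of one real variable that searches through the assignments of a formula. In Section 4 we will implement it by a game.

### 3.1 Folding an Interval

Fix $n\ge1$ and $0<\theta\le\frac13$, and let $\mu=\theta^{n+3}$. For a real $s$, define
$$r_0(s)=s,\qquad r_i(s)=|r_{i-1}(s)|-\theta^i\quad(1\le i\le n).$$
If $|s|\le1$, then $|r_i(s)|\le1$ for all $i$. We read the signs of $r_1(s),\dots,r_n(s)$ as a truth assignment, with $+1$ meaning true. For $n=2$ and $\theta=\frac13$, all four assignments occur:

| $s$ | $5/27$ | $7/27$ | $11/27$ | $13/27$ |
|---|---|---|---|---|
| $r_1(s)$ | $-4/27$ | $-2/27$ | $2/27$ | $4/27$ |
| $r_2(s)$ | $1/27$ | $-1/27$ | $-1/27$ | $1/27$ |

In general, for $a\in\{\pm1\}^n$ let
$$\rho_a=\theta+\sum_{i=1}^n a_1\cdots a_i\,\theta^{i+1}.$$

**Lemma 3.1.** *We have $\rho_a\in[\frac\theta2,\frac12]$, and $a_i\,r_i(\rho_a)\ge2\mu$ for $1\le i\le n$.*

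*Proof.* For $0\le i\le n$, let $u_i=\theta^{i+1}+\sum_{j=i+1}^n a_{i+1}\cdots a_j\theta^{j+1}$. Since $\frac{\theta}{1-\theta}\le\frac12$, we have $\frac12\theta^{i+1}\le u_i\le\frac32\theta^{i+1}$. This gives the bounds on $\rho_a=u_0$.

Next, $u_{i-1}=\theta^i+a_iu_i$. Hence $|r_{i-1}(\rho_a)|=u_{i-1}$ implies $r_i(\rho_a)=a_iu_i$. By induction, $a_ir_i(\rho_a)=u_i\ge\frac12\theta^{n+1}\ge2\mu$. ∎

### 3.2 Making the Folds Monotone

The functions $r_i$ are not monotone, so (1) cannot compute them. We therefore store $r_i$ as half the difference of two quantities:
$$P_i(z,s)=z+r_i(s),\qquad Q_i(z,s)=z-r_i(s).$$
These satisfy
$$P_i=\max(P_{i-1},Q_{i-1})-\theta^i,\qquad Q_i=\min(P_{i-1},Q_{i-1})+\theta^i.\tag{2}$$
For $s=z$, the recurrence starts from $P_0=2z$ and $Q_0=0$, so the entire computation is monotone in $z$.

Let $\varphi$ be a CNF formula over $x_1,\dots,x_n$. Throughout, formulas have at least one clause and clauses are nonempty. Associate a function with each literal by
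$$g_{x_i}(z)=P_i(z,z)-\mu,\qquad g_{\neg x_i}(z)=Q_i(z,z)-\mu,$$
and set
$$\Phi(z)=\min_{C\in\varphi}\ \max_{\xi\in C}\ g_\xi(z).\tag{3}$$
For $|z|\le1$, every quantity in this computation has absolute value at most $3$.

**Lemma 3.2.** *If $a$ satisfies $\varphi$, then $\Phi(\rho_a)\ge\rho_a+\mu$. If $\varphi$ is unsatisfiable, then $\Phi(z)\le z-\mu$ for all $z$.*

*Proof.* By Lemma 3.1, each literal $\xi$ that is true under $a$ has $g_\xi(\rho_a)\ge\rho_a+\mu$. This proves the first claim.

For the second, fix $z$ and make $x_i$ true exactly when $r_i(z)\ge0$. Every false literal $\xi$ has $g_\xi(z)\le z-\mu$, and some clause consists of false literals only. ∎

Thus iterating $\Phi$ from above cannot pass the point $\rho_a$ of a satisfying assignment, whereas for an unsatisfiable formula the iteration descends without bound.

## 4 Complexity of Thresholds

In this section we prove our main result. Section 4.1 treats $\lambda\ge\frac14$, and Section 4.2 gives an algorithm for every rational factor. For $0<\lambda<\frac14$, Section 4.3 implements the operations of Section 3 on acyclic graphs, at the price of scaling them down. Section 4.4 undoes the scaling and feeds the output back into the input. Section 4.5 combines these steps.

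### 4.1 Large Redistribution Factors

**Proposition 4.1.** *For $\frac14\le\lambda<\frac12$, the threshold function takes values in $\{0,\frac12,1\}$, is independent of $\lambda$, and can be computed in time $O(|V|+|E|)$.*

*Proof.* Here $t\ge1$, so $[tj]=\operatorname{sign}(j)$ for every integer $j$. Thus $F_t$ maps $\{-1,0,1\}^V$ to itself, and its restriction to this set is independent of $t$.

Start with $y\equiv1$. While some $v$ has $F_t(y)(v)<y(v)$, replace $y(v)$ by $F_t(y)(v)$. By monotonicity, the inequalities $y\ge F_t(y)$ and $y\ge y^*$ are preserved. Each vertex is updated at most twice, so the process stops at a fixed point that is at least $y^*$, and hence equals $y^*$.

For the running time, store at each vertex the number of its neighbors of each value, and keep a list of vertices awaiting an update. An update then takes constant time plus constant time per incoming edge. ∎

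### 4.2 An Algorithm for Every Factor

Once the choices of Player 2 are fixed, the only maximum left in the average property is the maximum with $0$. We handle it by finding the zero coordinates one after another.

**Lemma 4.2.** *For each $v\in V$, let $(h_{v,j})_j$ be a finite list of affine functions on $\mathbb R^V$ with rational coefficients and nonnegative linear parts, one of which is the constant $1$. Define*
$$H(f)(v)=\max\big(0,\ \min_j h_{v,j}(f)\big).$$
*The greatest fixed point $f^*$ of $H$ on $[0,1]^V$ can be computed in polynomial time.*

*Proof.* We maintain a set $S\subseteq V$ outside which $f^*$ vanishes, starting with $S=V$. Consider the following linear constraints on a vector $f$ that vanishes outside $S$:
$$0\le f(v)\le h_{v,j}(f)\qquad\text{for all }v\in S\text{ and all }j.\tag{4}$$

*The case that (4) is feasible.* Every solution $f$ lies in $[0,1]^V$ and satisfies $f\le H(f)$, so $f\le f^*$. For $v\in S$, it follows that $\min_jh_{v,j}(f^*)\ge\min_jh_{v,j}(f)\ge0$, and therefore $f^*(v)=\min_jh_{v,j}(f^*)$. Thus $f^*$ is itself a solution, and it is the greatest one. We find it by maximizing $\sum_vf(v)$ subject to (4).

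*The case that (4) is infeasible.* We find a vertex of $S$ at which $f^*$ vanishes. Write $h_{v,j}(f)=\sum_{u\in S}a_{v,j,u}f(u)+b_{v,j}$. By Farkas' lemma, there are numbers $\eta_{v,j}\ge0$, for $v\in S$, such that
$$\sum_{v,j}\eta_{v,j}a_{v,j,u}\le m_u:=\sum_j\eta_{u,j}\quad(u\in S),\qquad \sum_{v,j}\eta_{v,j}b_{v,j}=-1.\tag{5}$$
We compute them by linear programming. The set $U=\{v\in S: m_v>0\}$ is nonempty. For $v\in U$, let $\bar h_v=\sum_j\eta_{v,j}h_{v,j}/m_v$. By (5), this function does not depend on the coordinates in $S\setminus U$.

Equip $\mathbb R^U$ with the norm $\|g\|=\sum_vm_v|g(v)|$. By (5), the map $\bar h$ is nonexpansive in this norm, and
$$\sum_{v\in U}m_v\bar h_v(g)\le\|g\|-1\qquad\text{for }g\ge0.\tag{6}$$
Let $m=\sum_vm_v$ and $\varepsilon=1/(m+2)$, and define
$$H'(g)(v)=\max\big(0,\ (1-\varepsilon)\bar h_v(g)+\varepsilon\big)\qquad(v\in U).$$
This is a monotone contraction, so it has a unique fixed point $\hat g$. Iterating $H'$ shows that $g\le H'(g)$ implies $g\le\hat g$, and that $g\ge H'(g)$ implies $g\ge\hat g$. The condition $g\ge H'(g)$ is a system of linear inequalities, so we can compute $\hat g$ by minimizing $\sum_v g(v)$ over it.

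The number $\min_jh_{v,j}(f^*)$ is at most $\bar h_v(f^*)$ and at most $1$. Hence $f^*|_U\le H'(f^*|_U)$, and so $f^*|_U\le\hat g$. If all coordinates of $\hat g$ were positive, (6) would give
$$\|\hat g\|\le(1-\varepsilon)(\|\hat g\|-1)+\varepsilon m<\|\hat g\|,$$
which is impossible. Thus $\hat g(v)=0$ for some $v\in U$. Then $f^*(v)=0$, so we remove $v$ from $S$ and repeat.

There are at most $|V|+1$ rounds. Only the set $S$ passes from one round to the next, so every linear program has polynomial size. ∎

**Proposition 4.3.** *Let $D$ be the product of the out-degrees of the vertices with at least three neighbors, with $D=1$ if there are none. For rational $\lambda$ given in the input, the threshold function can be computed exactly in time $D$ times a polynomial in the input size. Moreover, THRESHOLD is in NP.*

*Proof.* Let $\sigma$ select one neighbor of each vertex of out-degree at least 3. There are $D$ such selections. Write
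$$h_{u,u'}(f)=t\big(f(u)+f(u')\big)-t+\tfrac12.$$
Define $H_\sigma$ as in Lemma 4.2, where the list of $v$ consists of the constant $1$ together with:

- the constant $0$, if $v\in T$;
- the function $h_{u,u'}$, if $\Gamma(v)=\{u,u'\}$, possibly with $u=u'$;
- the functions $h_{\sigma(v),u}$ for $u\in\Gamma(v)$, if $|\Gamma(v)|\ge3$.

Since $\lambda/(1-2\lambda)=t-\frac12$, the map $H_\sigma$ is the operator of the average property, with $\max_{\Gamma(v)}f$ replaced by $f(\sigma(v))$ at the vertices of the third kind. It lies below that operator, so its greatest fixed point $f_\sigma$ satisfies $f_\sigma\le\mathsf{Th}$. If $\sigma$ selects neighbors of maximal threshold, then $H_\sigma$ fixes $\mathsf{Th}$, so $f_\sigma=\mathsf{Th}$.

Therefore $\mathsf{Th}=\max_\sigma f_\sigma$. We compute it by enumerating $\sigma$ and applying Lemma 4.2. Guessing $\sigma$ instead recovers the NP bound of [1]. ∎

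### 4.3 Computing with Acyclic Games

We turn to the lower bound. For use in Section 5, we make the construction work for an interval of factors at once. Fix rationals $\frac12<t_0\le t_1<1$ and positive integers $\kappa,\ell_0$ with
$$t_1^\kappa\le\tfrac13,\qquad 3t_1^{\ell_0}\le1-t_1.$$
Implicit constants may depend on these four numbers. For $t\in[t_0,t_1]$, we use the notation of Section 3 with $\theta=t^\kappa$ and $\mu=\theta^{n+3}$.

A *circuit* is an acyclic graph with three sinks: a non-target $\top$ of value $1$, a target $\bot$ of value $-1$, and an *input* $\iota$ whose value is a parameter $z\in[-1,1]$. The values of the other vertices are determined by (1), and are nondecreasing in $z$. A vertex *carries* a function $g(z,t)$ *at level* $\ell$ if its value is $t^\ell g(z,t)$ for all $z\in[-1,1]$ and $t\in[t_0,t_1]$.

The input carries $z$ at level $0$. A vertex $o$ with neighbors $\{\top,\bot\}$ carries $0$ at every level. We use two ways of rescaling the value $y(u)$ of a vertex $u$.

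- A *delay* of $u$ is a vertex with neighbors $\{u,o\}$. Its value is $t\,y(u)$, so it carries the same function one level higher. In particular, the $(\ell+j)$-fold delays of $\top$ and $\bot$ carry $t^j$ and $-t^j$ at level $\ell$.
- An *amplifier* of $u$ is a vertex whose only neighbor is $u$. Its value is $[2t\,y(u)]$. Since $2t>1$, a chain of $j$ amplifiers gives $[(2t)^jy(u)]$.

**Lemma 4.4.** *Suppose that $u,u'$ carry $g,g'$ at a common level $\ell\ge\ell_0$, where $|g|,|g'|\le3$. By adding a constant number of vertices, we can carry $g+g'$ at level $\ell+1$, or either of $\max(g,g')$ and $\min(g,g')$ at level $\ell+2$. At most one new vertex has out-degree 3, and the others have out-degree at most 2.*

*Proof.* The values of $u$ and $u'$ have absolute value at most $1-t$. A vertex with neighbors $\{u,u'\}$ therefore has value $t(y(u)+y(u'))$, without truncation.

For the maximum, take a vertex with neighbors $\{u,u',\bot\}$. Its value is $t\big(\max(y(u),y(u'))-1\big)$. There is again no truncation, because $t(2-t)\le1$. Now take a vertex whose neighbors are this vertex and a delay of $\top$. The delay has value $t$, so the new vertex has value $t^2\max(y(u),y(u'))$.

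For the minimum, exchange $\top$ and $\bot$. ∎

Delays bring any two operands to a common level that is at least $\ell_0$. The constants in (2) and (3) are, up to sign, powers of $t$ with exponent $O(n)$. We obtain the following.

**Corollary 4.5.** *Given a 3-CNF formula with $n$ variables and $m$ clauses, we can build in polynomial time a circuit that carries the function $\Phi$ of (3) at a level $L$ with $\ell_0\le L=O(n+m)$. It has $O(n+m)$ vertices of out-degree 3 and none of larger out-degree.*

### 4.4 Closing the Cycle

To feed $\Phi(z)$ back into the input, we must cancel the factor $t^L$. Multiplying by a polynomial in $t$ with integer coefficients cannot do so exactly when $t$ is rational: it would make $1/t\in(1,2)$ an algebraic integer. However, the margin $\mu$ in Lemma 3.2 leaves room for an exponentially small error.

**Lemma 4.6.** *Suppose that a circuit carries a function $\Phi(z,t)$ with $|\Phi|\le3$ at level $L\ge\ell_0$. In time polynomial in $L+n$, we can add $O(L+n)$ vertices of out-degree at most 2, among them a vertex $v_0$, and one edge leaving $\iota$, and we can compute a rational $w$ with $2^{-O(L+n)}\le w\le\frac1{100}$. These additions and $w$ depend only on $L$ and $n$.*

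*In the resulting game, with $T=\{\bot\}$, all cycles pass through $\iota$. For every $t\in[t_0,t_1]$ with $t\le t_0+w$, the following hold.*

1. *There is $\gamma\in(1,1+\frac\mu4]$ such that $y^*(\iota)$ is the greatest fixed point of $z\mapsto[\gamma\Phi(z,t)]$. If $y^*(\iota)=\pm1$, then $y^*(v_0)=y^*(\iota)$.*
2. *If $\Phi(z,t)\ge z+\mu$ for some $z\in[\frac\theta2,1]$, then $\mathsf{Th}(v_0)=1$.*
3. *If $\Phi(z,t)\le z-\mu$ for all $z\in[-1,1]$, then $\mathsf{Th}(v_0)=0$.*

*Proof.* We first choose $\gamma$, then construct the graph, and finally examine its fixed points.

*Choosing $\gamma$.* Let $\mu_0$ be the value of $\mu$ at $t_0$, so that $\mu_0\le\mu$ and $\mu_0\le\frac1{81}$. Let $J$ be the least integer such that $\Lambda:=(2t_0)^Jt_0^L\ge2$. Then $1\le J=O(L)$ and $\Lambda<4$. Let $N=O(n)$ be the least positive integer with $4t_0^{N+1}/(1-t_0)<\mu_0/16$.

We expand $R_0=(1+\mu_0/16)/\Lambda$ greedily. For $i=1,\dots,N$, let $e_i=1$ if $R_{i-1}\ge t_0^i$ and $e_i=0$ otherwise, and put $R_i=R_{i-1}-e_it_0^i$. We claim that
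$$0\le R_i\le\frac{t_0^{i+1}}{1-t_0}.$$
For $i=0$, this holds because $0<R_0\le1\le t_0/(1-t_0)$. If $e_i=1$, subtract $t_0^i$ from the preceding bound. If $e_i=0$, use $R_i<t_0^i\le t_0^{i+1}/(1-t_0)$.

Define
$$\gamma(t)=(2t)^J\,t^L\sum_{i=1}^Ne_it^i.$$
Then $\gamma(t_0)=\Lambda(R_0-R_N)\in(1,1+\mu_0/16]$. The polynomial $\gamma$ has nonnegative coefficients and degree at most $K=J+L+N$. Put $w=\mu_0/(32K)$. For $t_0\le t\le t_0+w$, we have $t/t_0\le1+2w$, and so
$$1<\gamma(t)\le\gamma(t_0)(1+2w)^K\le\exp(\mu_0/8)\le1+\mu/4.$$

*Constructing the graph.* Let $u$ be the vertex that carries $\Phi$. Put $b_{N+1}=o$. For $j=N,\dots,1$, add a vertex $b_j$ with neighbors $\{b_{j+1},u\}$ if $e_j=1$, and $\{b_{j+1},o\}$ otherwise. By backward induction, its value is
$$y(u)\sum_{i=j}^Ne_it^{i-j+1}.$$
No truncation occurs, since $|y(u)|\le1-t$ and the sum is at most $t/(1-t)$.

Apply a chain of $J$ amplifiers to $b_1$, and let the last of them be $\iota$ itself. Finally, apply a chain of $J'$ amplifiers to $\iota$, where $J'$ is a constant with $(2t_0)^{J'}t_0^\kappa/2\ge1$. Call the last of them $v_0$.

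*The fixed points.* Without the edge leaving $\iota$, the graph is acyclic. Hence a choice of $y(\iota)=z$ determines all other values through their equations. The remaining equation, at $\iota$, reads $z=\Psi(z)$, where $\Psi(z)=[\gamma(t)\Phi(z,t)]$ is monotone. Thus $y^*(\iota)$ is the greatest fixed point of $\Psi$, and $y^*(v_0)=[(2t)^{J'}y^*(\iota)]$. This proves item 1.

Observe that $|\gamma\Phi-\Phi|\le\frac34\mu$. Under the hypothesis of item 2, we get $\Psi(z)\ge z$ for some $z\ge\theta/2$. Hence $y^*(\iota)\ge\theta/2$, and $y^*(v_0)=1$ by the choice of $J'$. Under the hypothesis of item 3, we get $\Psi(z)<z$ for every $z>-1$, so $y^*(\iota)=y^*(v_0)=-1$. ∎

### 4.5 The Classification

We can now state and prove the main result.

**Theorem 4.7.** *Fix a rational $0<\lambda<\frac12$ and a bound $\Delta\in\{2,3,\dots,\infty\}$ on the out-degree.*

1. *If $\lambda\ge\frac14$ or $\Delta=2$, the threshold function is computable in polynomial time.*
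2. *Otherwise, THRESHOLD is NP-complete. It is NP-hard to distinguish $\mathsf{Th}(v_0)=1$ from $\mathsf{Th}(v_0)=0$, even on graphs of out-degree at most 3 in which one vertex lies on every cycle.*
3. *On graphs of out-degree at most 3 with $k$ vertices of out-degree 3, the threshold function is computable in time $3^k\cdot\mathrm{poly}(|V|)$. If $\lambda<\frac14$ and ETH holds, it is not computable in time $2^{o(k)}\cdot\mathrm{poly}(|V|)$.*

*Proof.* The upper bounds are Propositions 4.1 and 4.3.

Let $\lambda<\frac14$ and take $t_0=t_1=1/(2-4\lambda)$. Given a 3-CNF formula $\varphi$ with $n$ variables and $m$ clauses, apply Lemma 4.6 to the circuit of Corollary 4.5. This produces, in polynomial time, a game of the required shape. By Lemmas 3.1 and 3.2, item 2 of Lemma 4.6 applies when $\varphi$ is satisfiable, and item 3 applies when it is not. Thus $\mathsf{Th}(v_0)$ is $1$ in the first case and $0$ in the second.

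The game has $k=O(n+m)$. By the sparsification lemma [10], ETH excludes a $2^{o(n+m)}$ algorithm for 3-SAT, which proves the last claim. ∎

**Corollary 4.8.** *Fix a rational $0<\lambda<\frac14$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates thresholds with additive error less than $\frac12$.*

An error of $\frac12$ is achieved by always answering $\frac12$, so this bound is optimal.

## 5 The Threshold as a Function of $\lambda$

We now fix the graph and the targets and let the regulator vary $\lambda$. By Proposition 4.1, nothing changes from $\frac14$ onwards. We first describe the threshold on $[0,\frac14]$, and then show that this description can be exponentially long and hard to search.

**Theorem 5.1.** *Consider a graph with $\nu$ vertices and out-degree at most $\Delta$, where $\Delta\ge2$, and a target set $T$. Each function $\lambda\mapsto\mathsf{Th}_\lambda(v)$ is upper semicontinuous. There are algebraic numbers $0=\lambda_0<\dots<\lambda_q=\frac14$, with $q\le\Delta^{O(\nu)}$, such that on each interval $(\lambda_{i-1},\lambda_i)$ every $\mathsf{Th}_\lambda(v)$ is a quotient of integer polynomials in $\lambda$ of degree at most $\nu$. These numbers and quotients can be computed in time $\Delta^{O(\nu)}$.*

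*Proof.* We work with $t$, since the substitution $t=1/(2-4\lambda)$ preserves the degree of a rational function. The vector $y^*$ is the infimum of the iterates $F_t^j(\mathbf 1)$, which are continuous in $t$. This gives upper semicontinuity.

A *pattern* $\pi$ assigns to each vertex $v$ one equation: $y(v)=1$, or $y(v)=-1$, or $y(v)=t(y(u)+y(u'))$ with $u,u'\in\Gamma(v)$. There are at most $(\Delta^2+2)^\nu$ patterns, and every fixed point of $F_t$ solves the system of one of them.

The determinant $d_\pi(t)$ of this system is a nonzero polynomial, because $d_\pi(0)=1$. Away from its roots, the system has a unique solution $y_\pi(t)$. By Cramer's rule, each coordinate of $y_\pi$ is a quotient with denominator $d_\pi$, in which both polynomials have degree at most $\nu$ and integer coefficients of absolute value at most $4^\nu$.

Let $\mathcal R$ consist of the constants $\pm1$ and all the rational functions $y_\pi(u)$ and $t(y_\pi(u)+y_\pi(u'))$. Let $\mathcal P$ consist of all $d_\pi$ and all nonzero numerators of differences of two members of $\mathcal R$. This is a family of $\Delta^{O(\nu)}$ integer polynomials of degree $O(\nu)$, with coefficients of $O(\nu)$ bits.

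On an open interval that contains no root of a member of $\mathcal P$, the outcome of every comparison between two members of $\mathcal R$ is constant. These comparisons determine which vectors $y_\pi(t)$ are fixed points of $F_t$, and which of those is greatest. A single pattern therefore gives $y^*$ on the whole interval.

To compute the description, isolate and sort the roots in $[\frac12,1]$, add the two endpoints, and test all patterns at one rational point between each two consecutive points. ∎

For the lower bounds, we use the factor itself to encode a second truth assignment. In the following lemma, thresholds are indexed by $t$. The value $t=\frac23$ corresponds to $\lambda=\frac18$.

**Lemma 5.2.** *Let $\varphi(x',x)$ be a 3-CNF formula over $x'_1,\dots,x'_n,x_1,\dots,x_n$. In polynomial time, we can construct a graph of out-degree at most 3 with a target, a vertex $v_0$, and a rational interval $I=[\frac23,\frac23+w]$, such that:*

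1. *If $\varphi(a,\cdot)$ is satisfiable for every $a\in\{\pm1\}^n$, then $\mathsf{Th}(v_0)=1$ for all $t\in I$.*
2. *For each $a$, there is $t_a\in I$ at which $\mathsf{Th}(v_0)$ is $1$ if $\varphi(a,\cdot)$ is satisfiable, and $0$ otherwise.*
3. *The points $t_a$ are distinct, and their order is the lexicographic order of the vectors $(a_1,\ a_1a_2,\ \dots,\ a_1\cdots a_n)$.*

*Proof.* Use Section 4.3 with $t_0=\frac23$, $t_1=0.69$ and $\kappa=3$. Since $3t-2=(t-1)+(t-1)+t$, Lemma 4.4 gives vertices that carry $3t-2$ and $2-3t$ at a constant level $\ell_1$. Apply $M$ amplifiers to each of them, where $M$ is chosen below. This yields vertices that carry $s(t)$ and $-s(t)$ at level $0$, where
$$s(t)=\big[(2t)^M\,t^{\ell_1}(3t-2)\big].$$
We can therefore run (2) from $P_0=z+s(t)$ and $Q_0=z-s(t)$. Keep the functions of Section 3 for the unprimed literals, and set
$$g_{x'_i}=P_i(z,s(t))+\mu,\qquad g_{\neg x'_i}=Q_i(z,s(t))+\mu.$$
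Define $\Phi$ by (3). All intermediate functions are bounded by $3$, so Lemma 4.4 gives a circuit of polynomial size that carries $\Phi$ at some level $L$.

Apply Lemma 4.6 to this circuit. Neither $L$ nor the resulting $w$ depends on $M$, and $I\subseteq[t_0,t_1]$. We now let $M$ be the least positive integer with $(4/3)^M(2/3)^{\ell_1}\cdot3w\ge1$, so that $M=O(L+n)$. Then $s$ is continuous, and equals $0$ and $1$ at the left and right ends of $I$.

Fix $t\in I$, and let $a$ be the assignment that makes $x'_i$ true exactly when $r_i(s(t))\ge0$. Each true primed literal has $g_\xi\ge z+\mu$ for all $z$. If $\varphi(a,b)$ holds for some $b$, then each true unprimed literal has $g_\xi\ge z+\mu$ at $z=\rho_b$. Hence $\Phi(\rho_b,t)\ge\rho_b+\mu$, and $\mathsf{Th}(v_0)=1$. This proves item 1.

Next, fix any $a$. Since $\theta=t^3$, the point $\rho_a=\rho_a(t)$ depends continuously on $t$, and it lies in $(0,\frac12]$. So there is a least $t_a\in I$ with $s(t_a)=\rho_a(t_a)$. By Lemma 3.1, the assignment read from $s(t_a)$ is $a$. If $\varphi(a,\cdot)$ is satisfiable, the preceding paragraph gives $\mathsf{Th}(v_0)=1$ at $t_a$.

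Suppose that $\varphi(a,\cdot)$ is unsatisfiable. At $t_a$, Lemma 3.1 shows that each false primed literal has $g_\xi\le z-2\mu+\mu=z-\mu$. Given $z$, read an assignment $b$ from $z$ as in Lemma 3.2. Each false unprimed literal also has $g_\xi\le z-\mu$, and some clause is false under $(a,b)$. Thus $\Phi(z,t_a)\le z-\mu$ for all $z$, and $\mathsf{Th}(v_0)=0$. This proves item 2.

Finally, suppose that $a$ precedes $a'$ in the stated order, with the first difference at position $i$. For all $t\in I$,
$$\rho_{a'}-\rho_a\ge2\theta^{i+1}-\frac{2\theta^{i+2}}{1-\theta}>0.$$
Hence $s(t_{a'})>\rho_a(t_{a'})$, and $t_a<t_{a'}$ by the intermediate value theorem. ∎

Our first application shows that, for any fixed bound $\Delta\ge3$, the number of pieces in Theorem 5.1 is optimal up to the constant in the exponent.

**Theorem 5.3.** *For every $n\ge1$, there is a graph with $O(n)$ vertices and out-degree at most 3, with a target and a vertex $v_0$, such that $\lambda\mapsto\mathsf{Th}_\lambda(v_0)$ has at least $2^{n-1}$ discontinuities.*

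*Proof.* Apply Lemma 5.2 to the single clause $x'_n$, omitting the unused computation for the unprimed variables. Then $\Phi(z,t)=z+c(t)$, where $c(t)=r_n(s(t))+\mu$.

Fix $t\in I$, and let $\gamma>1$ be as in Lemma 4.6. If $\gamma(1+c(t))\ge1$, then $y^*(\iota)=1$. Otherwise, the increasing function $z\mapsto\gamma(z+c(t))-z$ is negative throughout $[-1,1]$, and $y^*(\iota)=-1$. Thus $\mathsf{Th}(v_0)$ takes only the values $0$ and $1$ on $I$.

Pair the assignments that differ only in their last coordinate. By Lemma 5.2, the two points $t_a$ of a pair are consecutive, and the threshold is $0$ at one and $1$ at the other. We obtain $2^{n-1}$ disjoint closed intervals, each of which contains a discontinuity.

It remains to count vertices. The functions $P_i$ and $Q_i$ are carried at a common level, which rises by $3$ with each step of (2). All constants can be taken from two shared chains of delays of length $O(n)$, so each step needs $O(1)$ further vertices. Hence $L=O(n)$, and the $M$ amplifiers and the additions of Lemma 4.6 also take $O(n)$ vertices. ∎

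Our second application concerns the regulator's choice. The problem REGULATION receives a graph, a target set, a vertex $v$, a rational $c$, and rationals $0\le\lambda'\le\lambda''<\frac12$. It asks whether $\mathsf{Th}_\lambda(v)<c$ for some real $\lambda\in[\lambda',\lambda'']$.

**Theorem 5.4.** *REGULATION is $\Sigma_2^p$-complete. Hardness holds already for $c=\frac12$ and out-degree at most 3.*

*Proof.* Deciding whether there is an $a$ for which the 3-CNF formula $\varphi(a,\cdot)$ is unsatisfiable is $\Sigma_2^p$-complete [16]. By Lemma 5.2, such an $a$ exists if and only if $\mathsf{Th}(v_0)<\frac12$ somewhere on $I$. The map $\lambda=\frac12-\frac1{4t}$ turns $I$ into a rational interval of factors. This proves hardness.

For membership, we show that a suitable factor, if one exists, can be chosen rational with polynomially many bits. We can then guess it and verify $\mathsf{Th}_\lambda(v)<c$ in coNP, by Proposition 4.3.

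The claim is clear if $\lambda'=\lambda''$. Otherwise, let $[t',t'']$ be the corresponding interval of values of $t$. Enlarge the family $\mathcal P$ from the proof of Theorem 5.1 by the nonzero numerators of the functions $y_\pi(v)-(2c-1)$, and by integer linear polynomials that vanish at $t'$ and $t''$. Between consecutive roots of this family in $[t',t'']$, the truth of $\mathsf{Th}(v)<c$ is constant.

By upper semicontinuity, the set of suitable $t$ is relatively open in $[t',t'']$. If it is nonempty, it therefore contains an entire open interval between two consecutive roots. Both endpoints are roots of a product of two members of the family, and this product has polynomial degree and coefficients of polynomial bit length. Distinct real roots of a nonzero integer polynomial of degree $d$ with $\tau$-bit coefficients are at distance at least $2^{-\mathrm{poly}(d,\tau)}$ [15]. The interval thus contains a rational of polynomial bit length, as required. ∎

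## 6 Discussion and Future Research

The complexity of Robin Hood games is not monotone in the strength of the regulation, and equation (1) explains why. A vertex with one neighbor multiplies a centered threshold by $2t$, while averaging with a balanced vertex multiplies it by $t$. The first operation expands and the second contracts exactly when $0<\lambda<\frac14$, and our reduction needs both. At $\lambda=0$ there is no expansion. From $\lambda=\frac14$ onwards there is no contraction, and only three threshold values survive.

Our results do not settle the case $\lambda=0$ with out-degree at least 3, which lies in $\mathrm{NP}\cap\mathrm{coNP}$. They also leave a gap for unbounded out-degree, where Proposition 4.3 and Theorem 5.1 give bounds of $2^{O(|V|\log|V|)}$. We do not know whether $2^{O(|V|)}$ is achievable.

The hardness proof for REGULATION supplies an exponentially short interval as part of the input. It would be interesting to know the complexity when the regulator needs a factor that keeps working under perturbations of a fixed size. Another question is whether redistribution has a similar critical factor under poorman or taxman bidding, where the threshold equations are no longer piecewise linear.

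## References

[1] S. Almagor, G. Avni, and N. Dafni. Robin Hood reachability bidding games. AAMAS 2025. Full version: arXiv:2412.17718.

[2] A. Asadi, T. A. Henzinger, E. Kafshdar Goharshady, P. Kebis, and K. Mallik. Generalized bidding games: Where bidding and stochastic games meet. arXiv:2606.29420, 2026.

[3] G. Avni, E. Kafshdar Goharshady, T. A. Henzinger, and K. Mallik. Bidding games with charging. CONCUR 2024. arXiv:2407.06288.

[4] G. Avni, T. A. Henzinger, and V. Chonev. Infinite-duration bidding games. *Journal of the ACM* 66(4), 2019.

[5] K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Linear equations with min and max operators: Computational complexity. AAAI 2025.

[6] A. Condon. The complexity of stochastic games. *Information and Computation* 96(2), 1992.

[7] C. Dang, Q. Qi, and Y. Ye. Computations and complexities of Tarski's fixed points and supermodular games. arXiv:2005.09836, 2020.

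[8] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. ITCS 2020. arXiv:1909.03210.

[9] T. Gawlitza and H. Seidl. Precise relational invariants through strategy iteration. CSL 2007.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

[11] A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, and D. H. Ullman. Combinatorial games under auction play. *Games and Economic Behavior* 27(2), 1999.

[12] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, October 2026.

[13] J.-S. Pang. On a class of least-element complementarity problems. *Mathematical Programming* 16, 1979.

[14] A. Rényi. Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae* 8, 1957.

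[15] S. M. Rump. Polynomial minimum root separation. *Mathematics of Computation* 33, 1979.

[16] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.

[17] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
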